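# A Short Proof of the Optimality of Grid Search for Lipschitz Equations

Claude

*Autonomous unpublished manuscript*

AMS subject classifications: 65H10, 65Y20.

Key words and phrases: nonlinear equations, Lipschitz condition, residual criterion, adaptive linear information, radius of information.

**Abstract.** Let $f:[0,1]^m\to\mathbb R$ have a zero and be Lipschitz with constant $K>0$ in the maximum norm. A deterministic method evaluates $n$ adaptively chosen linear functionals of $f$ and returns a point $x^*$. We show that, for every $n\ge 0$, the least worst-case value of $|f(x^*)|$ is
$$\frac{K}{2\lfloor (n+1)^{1/m}\rfloor},$$
and that it is attained with nonadaptive function values on a grid. This contains Sikorski's optimality theorem for function values and his near-optimality theorem for linear functionals, and it closes the gap in the latter. The proof uses the triangle inequality and one homogeneous linear system. We also give a short independent derivation of his formula for the local radius of information.

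## 0. Introduction

Let $B=[0,1]^m$ carry the maximum norm, and let $F$ consist of the real functions on $B$ that are Lipschitz with constant $K>0$ and vanish somewhere. Given $\varepsilon>0$, we regard the equation $f(x)=0$ as solved once we have a point $x^*\in B$ with

$$|f(x^*)|\le\varepsilon. \tag{0.1}$$

We may evaluate linear functionals of $f$, choosing each after seeing the earlier values. The question is how many evaluations a deterministic method needs to guarantee (0.1) for every $f\in F$.

Sukharev [8] treated $m=1$. For arbitrary $m$ and integers $M>1$, Sikorski [7] proved the following two statements.

* **Function values** [7, Theorem 3.1]. With $n=M^m-1$ adaptive function values, the least worst-case residual is $K/(2M)$. It is attained by cutting $B$ into $M^m$ equal cubes and sampling at all their centers but one, which may be any one.
* **Linear functionals** [7, Theorem 4.1]. With $n=M^m-2$ adaptive linear functionals, the least worst-case residual lies between $K/(2M)$ and $K/(2(M-1))$.

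The proof of the first statement rests on a volume estimate and on an exact formula for the local radius of information. That formula is obtained from envelopes, a center of the set of possible zeros, and a case analysis. The second statement has a separate proof, with two linear systems.

We obtain both statements from one short argument, which needs neither the local radius nor volumes. It gives the exact answer $K/(2\lfloor (n+1)^{1/m}\rfloor)$ for all $n$, a question left open in [7] even for function values.

The closest earlier argument is the proof of [7, Theorem 4.1]. From it we take the idea of perturbing a constant by a normalized combination of tent functions that the functionals annihilate. This is an instance of the standard lower bound by Bernstein widths (see [3]), and fixing adaptive functionals by running them on one function goes back at least to Bakhvalov [1]. The grid algorithms are also those of [7]. We make two changes.

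1. The value at the returned point becomes one more linear equation. There is then no need to locate and remove a cell around that point.
2. The tents stand on the $(M+1)^m$ *vertices* of the grid instead of its $M^m$ centers. They keep their height, and there are now enough of them to make the bound sharp. The separate theory for function values becomes unnecessary.

Neither device is new in itself. Counting the output as an extra sample is customary in lower bounds for optimization; compare [5], [6] and [10, Lemma 2]. The vertex grid is the usual packing for computing covering numbers of a cube; compare [4]. Wasilkowski [9] relates other nonlinear problems, such as computing $\min|f|$, to approximation. Our contribution is the observation that the two devices together give the whole theorem in sharp form. We know of no earlier proof along these lines. All comparisons with [7], and all theorem numbers, refer to its technical report version.

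Section 1 fixes the model. The complete proof of the main result consists of Lemma 2.1 and Theorem 3.1, and uses no cited result. The rest of Section 3 draws consequences. Section 4, which is independent of Sections 2 and 3, recovers the local radius formula and the strongly optimal algorithm of [7]. Section 5 concerns cost, and Section 6 the scope of the argument.

## 1. Definitions and Formulation of the Problem

Write $\|x\|=\max_k|x_k|$ and put

$$G=\{f:B\to\mathbb R:\ |f(x)-f(y)|\le K\|x-y\|\ \text{ for all } x,y\in B\},$$
$$F=\{f\in G:\ f \text{ has a zero in } B\}.$$

An *information operator of cardinality* $n$ is a map

$$N_n(f)=[y_1,\dots,y_n],\qquad y_j=L_j(f;y_1,\dots,y_{j-1}),\qquad f\in G, \tag{1.1}$$

where each $L_j(\,\cdot\,;y_1,\dots,y_{j-1})$ is a linear functional on the span of $G$. No continuity is assumed. The operator is *nonadaptive* if the functionals do not depend on the earlier values. Since the zero functional is allowed, (1.1) also covers methods that stop after fewer than $n$ steps.

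An *algorithm* is any map $\varphi:\mathbb R^n\to B$. Only its values on $N_n(F)$ matter, and for $n=0$ it is just a point of $B$. Its *error* and the *radius* of $N_n$ are

$$e(\varphi)=\sup_{f\in F}|f(\varphi(N_n(f)))|,\qquad r(N_n)=\inf_\varphi e(\varphi). \tag{1.2}$$

We call $\varphi$ *optimal* if $e(\varphi)=r(N_n)$. We wish to determine the least radius for each $n$, to attain it by an explicit method, and to find the least cardinality $n(\varepsilon)$ of an operator of radius at most $\varepsilon$.

## 2. General Information Operators

We show that, whichever point is returned, some function in $F$ agrees with a positive constant both at that point and in all the information. The letter $v$ denotes both a number and the constant function with that value.

**Lemma 2.1.** Let $M\ge1$ be an integer, let $v=K/(2M)$, and suppose that $n+1<(M+1)^m$. For every information operator $N_n$ and every $x_0\in B$ there is $f\in F$ with
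$$N_n(f)=N_n(v)\qquad\text{and}\qquad f(x_0)=v.$$

**Proof.** Let $T=\{0,1/M,\dots,1\}^m$. For each $x\in B$ fix a nearest point $t(x)\in T$. For $c\in\mathbb R^T$ define

$$h_c(x)=c_{t(x)}\,\bigl(v-K\|x-t(x)\|\bigr). \tag{2.1}$$

The map $c\mapsto h_c$ is linear. The second factor in (2.1) is nonnegative, because $\|x-t(x)\|\le 1/(2M)$.

If all $|c_t|\le1$, then $h_c\in G$. Indeed, when $t(x)=t(y)$, the bound $|h_c(x)-h_c(y)|\le K\|x-y\|$ follows directly from the triangle inequality. When $t(x)\ne t(y)$, we have $2v\le K\|t(x)-t(y)\|$, and so

$$|h_c(x)-h_c(y)|\le 2v-K\|x-t(x)\|-K\|y-t(y)\|\le K\|x-y\|.$$

Let $L_1,\dots,L_n$ be the functionals that $N_n$ selects for the constant function $v$. The homogeneous system

$$L_1(h_c)=\dots=L_n(h_c)=h_c(x_0)=0 \tag{2.2}$$

has $n+1$ equations and $(M+1)^m>n+1$ unknowns. Take a nonzero solution and divide it by a coordinate of largest modulus. Then all $|c_t|\le1$, and $c_s=1$ for some $s\in T$.

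Put $f=v-h_c$. Then $f\in G$ and $f(s)=0$, so $f\in F$. By (2.2), $f(x_0)=v$ and $L_j(f)=L_j(v)$ for all $j$. By induction on $j$, the operator $N_n$ selects the same functionals for $f$ as for $v$. Hence $N_n(f)=N_n(v)$. $\square$

## 3. Optimality Results

Cut $B$ into $M^m$ closed cubes of side $1/M$, called *cells*, with centers $x_1^*,\dots,x_{M^m}^*$. Fix any index $i$, and let

$$N^*_{M,i}(f)=[\,f(x_j^*):\ j\ne i\,].$$

This operator is nonadaptive and has cardinality $M^m-1$. The algorithm $\varphi^*$ returns a sampled center with the smallest value of $|f|$, provided that value is at most $K/(2M)$. Otherwise, and also when $M=1$, it returns the omitted center $x_i^*$.

**Theorem 3.1.** Let $n\ge0$, $M=\lfloor(n+1)^{1/m}\rfloor$ and $v=K/(2M)$.

(i) Every information operator (1.1) of cardinality $n$ has $r(N_n)\ge v$.

(ii) For every $i$, the operator $N^*_{M,i}$ has cardinality at most $n$, and $r(N^*_{M,i})=e(\varphi^*)=v$.

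**Proof.** The choice of $M$ means that $M^m\le n+1<(M+1)^m$.

(i) Given an algorithm $\varphi$, apply Lemma 2.1 with $x_0=\varphi(N_n(v))$. For the resulting $f\in F$ the algorithm returns $x_0$, and $f(x_0)=v$. Thus $e(\varphi)\ge v$.

(ii) Let $f\in F$. Some cell contains a zero of $f$, and $|f|\le v$ at the center of that cell. So if no sampled center has $|f|\le v$, the omitted center does. Hence $r(N^*_{M,i})\le e(\varphi^*)\le v$. Since $M^m-1\le n$, part (i) gives equality. $\square$

For $n=M^m-1$ this is [7, Theorem 3.1], now valid in competition with all adaptive linear information. For $n=M^m-2$ with $M>1$ we have $\lfloor(n+1)^{1/m}\rfloor=M-1$. The least radius is therefore $r(N^*_{M-1,i})=K/(2(M-1))$. This proves [7, Theorem 4.1] and shows that its upper bound is the exact value.

**Remark 3.1.** Theorem 3.1 also holds for systems $g:B\to\mathbb R^p$ that have a zero and Lipschitz constant $K$, with the maximum norm on $\mathbb R^p$ and residual $\|g(x^*)\|$. Here a vector $g(x)$ counts as one evaluation. For the upper bound, apply $\varphi^*$ to $\|g(\cdot)\|\in F$. For the lower bound, take $g=(f,0,\dots,0)$ with $f\in F$. A value or a linear functional of this $g$ reveals only one linear functional of $f$.

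The next statement makes [7, Theorem 3.2 and Corollary 4.1] exact.

**Theorem 3.2.** For every $\varepsilon>0$,
$$n(\varepsilon)=\lceil K/(2\varepsilon)\rceil^m-1,$$
whether we admit all operators (1.1) or only nonadaptive function values.

**Proof.** By Theorem 3.1, in either class radius at most $\varepsilon$ can be reached with at most $n$ evaluations if and only if $\lfloor(n+1)^{1/m}\rfloor\ge K/(2\varepsilon)$. This is equivalent to $n+1\ge\lceil K/(2\varepsilon)\rceil^m$. $\square$

The algorithm $\varphi^*$ uses the value of $K$. The *simple search* $\varphi^{**}$, which always returns a sampled point with the smallest $|f|$, does not.

**Theorem 3.3.** Let $M\ge2$ and $v=K/(2M)$. If all $M^m$ centers are sampled, then $e(\varphi^{**})=v$. If one center is omitted, then $e(\varphi^{**})=2v$ when its cell contains no corner of $B$, and $e(\varphi^{**})=3v$ when it contains one.

**Proof.** Let $X$ be the set of sampled points, and let $z\in B$ be a point at the largest distance $\rho$ from $X$. Every zero lies within $\rho$ of $X$, so $e(\varphi^{**})\le K\rho$. The function $K\|\cdot-z\|\in F$ gives equality.

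Put $R=1/(2M)$. For the full grid, $\rho=R$. Now omit the center of a cell $Q$. That center is at distance $2R$ from $X$, so $2R\le\rho\le3R$. If $Q$ contains a corner of $B$, the corner is at distance $3R$ from $X$. Otherwise $Q$ has neighbors on both sides in some coordinate direction. Each point of $Q$ is within $2R$ of the center of one of them, so $\rho=2R$. $\square$

Thus the value $2v$ in [7, Theorem 3.4] requires that the omitted cell not be a corner cell. For example, take $m=1$, $M=2$ and $f(x)=Kx$, and omit $1/4$. The residual is then $3K/4=3v$.

## 4. The Local Radius for Function Values

The *local radius* of $N_n$ at $f\in F$ is

$$r(N_n,f)=\inf_{x\in B}E(x),\qquad E(x)=\sup\{|g(x)|:\ g\in F,\ N_n(g)=N_n(f)\}.$$

An algorithm can be chosen separately for each value of the information, so $r(N_n)=\sup_{f\in F}r(N_n,f)$. This is how the radius is defined in [7]. An algorithm is *strongly optimal* if it returns a minimizer of $E$ for every $f\in F$.

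Suppose that $N_n$ consists of $n\ge1$ adaptive function values. Fix $f\in F$, with sample points $x_j$ and values $y_j=f(x_j)$. Then $N_n(g)=N_n(f)$ if and only if $g(x_j)=y_j$ for all $j$. Put

$$Z=\{z\in B:\ K\|z-x_j\|\ge|y_j|\text{ for all }j\},\qquad \Delta(x)=K\max_{z\in Z}\|x-z\|.$$

The set $Z$ is compact and contains the zeros of $f$. For pairs with $y_i<0<y_j$ put

$$d_{ij}=\tfrac12\bigl(K\|x_i-x_j\|-|y_i|-|y_j|\bigr),$$

which is nonnegative since $f\in G$. Let $D=\min_B\Delta$ and $d=\min d_{ij}$, with $d=\infty$ if there is no such pair. The following formula is [7, Lemma 2.1].

**Theorem 4.1.** For information consisting of $n\ge 1$ adaptive function values, and for every $f\in F$,
$$r(N_n,f)=\min\{|y_1|,\dots,|y_n|,D,d\}.$$

**Proof.** Let
$$g^+(x)=\min_j\,(y_j+K\|x-x_j\|),\qquad g^-(x)=\max_j\,(y_j-K\|x-x_j\|).$$
These functions lie in $G$, equal $y_j$ at $x_j$, and satisfy $g^-\le0\le g^+$ on $Z$. If $g\in G$ fits the data and $g(z)=0$, then $z\in Z$ and

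$$\max\{g^-(x),-K\|x-z\|\}\le g(x)\le\min\{g^+(x),K\|x-z\|\}.$$

Conversely, for each $z\in Z$ the two outer functions lie in $G$, fit the data and vanish at $z$. Hence

$$E(x)=\min\bigl\{\Delta(x),\ \max\{g^+(x),-g^-(x)\}\bigr\}=\min\bigl\{\Delta(x),\ \min_{i,j}u_{ij}(x)\bigr\},$$

where
$$u_{ij}(x)=\max\{y_i+K\|x-x_i\|,\ -y_j+K\|x-x_j\|\}.$$

It remains to minimize each term over $x$. The minimum of $\Delta$ is $D$. The minimum of $u_{jj}$ is $|y_j|$, attained at $x_j$. If $y_i\ge0$ or $y_j\le0$, then $u_{ij}\ge\min\{|y_i|,|y_j|\}$, so this term can be dropped. If $y_i<0<y_j$, then $u_{ij}$ is at least the mean of its two entries, and so at least $d_{ij}$. Equality holds at the point $p_{ij}$ of the segment $[x_i,x_j]$ with
$$K\|p_{ij}-x_i\|=|y_i|+d_{ij},\qquad K\|p_{ij}-x_j\|=|y_j|+d_{ij}.\qquad\square$$

The proof also yields the strongly optimal algorithm of [7]. It returns $x_j$, a minimizer of $\Delta$, or $p_{ij}$, according to whether the minimum is $|y_j|$, $D$, or $d_{ij}$.

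## 5. Complexity of the Problem

We use the cost model of [7, Section 5]. A functional costs $c_1$, a comparison of absolute values costs one, and an optimal algorithm is assumed to spend at least $n-1$ on processing $n$ values. Let $\mathrm{comp}(\varepsilon)$ be the least worst-case cost of achieving (0.1).

**Theorem 5.1.** In this cost model, for $0<\varepsilon<K/2$,
$$(c_1+1)\,n(\varepsilon)-1\le \mathrm{comp}(\varepsilon)\le(c_1+1)\,n(\varepsilon),\qquad n(\varepsilon)=\lceil K/(2\varepsilon)\rceil^m-1.$$

**Proof.** The lower bound follows from Theorem 3.2 and the assumption on processing. For the upper bound, use $\varphi^*$ with $M=\lceil K/(2\varepsilon)\rceil$. It makes $n(\varepsilon)$ evaluations and $n(\varepsilon)$ comparisons. $\square$

For $\varepsilon\ge K/2$, the center of $B$ satisfies (0.1) without any evaluation.

## 6. Final Remarks

The two bounds in Theorem 3.1 meet because of a property of the cube in the maximum norm. It is covered by $M^m$ balls of radius $1/(2M)$, and it contains $(M+1)^m$ points at mutual distances at least $1/M$. The lower bound therefore remains valid exactly until the next finer grid becomes affordable.

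For other domains and norms, covering and packing numbers need not fit together in this way, and we claim no exact formula there. Randomized methods and nonlinear information also lie outside the results proved here.
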